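# A Dimensionality-Robust Pretest for Weak Instruments with a LASSO First Stage

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first-stage F-statistic reported after LASSO selection of instruments can be arbitrarily large while the t-test badly overrejects. I show that rules of the Stock–Yogo type become valid again if the LASSO fit, without refitting, is used both as the instrument and in the F-statistic. Consider one endogenous variable, a fixed penalty, and homoskedastic normal errors with known reduced-form covariance. If $\hat s$ instruments are selected, the probability that $F>15+2.4\hat s$ and the 5% t-test rejects a true null is at most 10%. When $\hat s\ge3$, the rule $F>11.7$ is a 5% test of the hypothesis that the conditional relative bias exceeds 10%. These cutoffs are close to those for $\hat s$ instruments chosen in advance, yet they hold in finite samples for any number of candidates, any design and any first stage. They come from the exact conditional distribution of the estimator, which also yields an exact identification-robust test. The size rule extends asymptotically to homoskedastic errors with four moments. This extension requires bounded instruments, a growth condition, and that the selected and nearly selected instruments be few, well conditioned and all counted. Given a bound on the degree of heteroskedasticity, I obtain weaker guarantees whose constants are still free of the number of candidates.

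**Keywords:** Instrumental Variables, Weak Identification, LASSO, Pretesting

**JEL Codes:** C12, C26, C55

## 1. Introduction

Researchers with many candidate instruments often let the LASSO choose among them, following Belloni et al. (2012). They then defend conventional inference by reporting a first-stage F-statistic on the chosen instruments. Navjeevan (2023) documents this practice, shows by simulation that it can be badly misleading, and notes that it is unclear how to pretest for weak identification in such settings. Angrist and Frandsen (2022) raise related concerns.

Existing theory does not supply such a pretest. The critical values of Staiger and Stock (1997) and Stock and Yogo (2005) assume that the instruments were fixed in advance. So do the pretests of Montiel Olea and Pflueger (2013) and Mikusheva and Sun (2022), and the adjusted critical values of Lee et al. (2022). The normal approximation of Belloni et al. (2012) permits selection, but it assumes a first stage that is approximately sparse and sufficiently strong. Ma, Navjeevan and Salahub (2026) study the separate question of how to choose the dictionary and the penalty.

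One might hope to pay for the search with a cutoff that grows with the number of candidates, $d_z$. For the statistic now reported, this fails. Suppose the researcher keeps the best of 48 orthogonal instruments. With strong endogeneity, a nominal 5% t-test can then reject a true null about 70% of the time, however large the F-statistic is required to be (Proposition 1).

A small change of statistic removes almost all of this cost. Let $\widehat\Pi$ be the vector of LASSO fitted values, $\hat s$ the number of selected instruments, and $\sigma_v^2$ the first-stage error variance. I use $\widehat\Pi$ as the instrument and measure its strength by
$$F_L=\frac{\|\widehat\Pi\|^2}{\hat s\,\sigma_v^2}.$$
With one endogenous variable, a fixed penalty, and homoskedastic normal errors with known reduced-form covariance, I prove that
$$\Pr\big(F_L>15+2.4\,\hat s\ \text{ and the 5\% t-test rejects the true value}\big)\le0.10 .$$
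This is the guarantee that the size tables of Stock and Yogo give without selection, and the cutoff differs from theirs by about one unit or less. It does not involve $d_z$. No sparsity or eigenvalue condition is needed. In the same model I obtain a counterpart of the familiar bias rule, an exact identification-robust test, and a closed-form critical value that depends only on $F_L$ and $\hat s$. A lower bound shows that the t-statistic really is distorted when $F_L/\hat s$ is small, in every design, provided $\hat s\ge2$ and the regressor is endogenous.

The argument rests on one property of the LASSO. If the fitted values are rescaled by any positive number and added back to the residuals, the LASSO returns the same residuals, the same selected set and the same instrument up to scale. The sample space therefore splits into rays along which no selection takes place. On each ray the model is a just-identified IV model whose likelihood is multiplied by $\|\widehat\Pi\|^{\hat s-1}$. The rest of the design drops out.

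The conditioning has precedents. Moreira (2003) conditions on a sufficient statistic for the first stage, and Lee et al. (2016) condition on the LASSO's selection event. Zhou (2014) and Tian et al. (2016) use optimality conditions as a change of variables. Cox and Shi (2023) take degrees of freedom from the active face of a polyhedron. The closest result is the truncated projection lemma of Yang et al. (2016). It gives the law of the length of a refitted projection given its direction, with a truncation that depends on the whole design. In the IV model, Bi, Kang and Taylor (2020) compute p-values by Markov chain sampling after a randomized F-test or LASSO, with a full-rank instrument matrix. Along the ray used here the truncation disappears, which is what makes universal critical values possible.

I then relax the error assumptions. For heteroskedastic normal errors, given a bound on the degree of heteroskedasticity, the closed-form critical value remains valid with larger constants. For non-Gaussian errors I follow Navjeevan (2023) in using Lindeberg interpolation. The difficulty is that $\hat s$ is discontinuous in the data, and I resolve it by also counting the instruments that are nearly selected. Under moment and growth conditions, the size and coverage bounds then hold asymptotically whenever these instruments are few and well conditioned.

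The results have limits. The sharp constants require homoskedasticity. The estimator generally differs from the post-LASSO estimator when $\hat s\ge2$. Some data-driven penalties are covered, but cross-validation is not.

Section 2 defines the statistic. Section 3 derives its exact distribution and the critical values. Section 4 treats heteroskedastic and non-Gaussian errors, and Section 5 concludes. Proofs are in the Appendix.

**Notation.** The Euclidean norm is $\|\cdot\|$ and $a_+=\max(a,0)$, with $a_+^0=\mathbf 1\{a>0\}$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi=1-\Phi$. The standard bivariate normal density with correlation $\rho$ is $\phi_\rho$. For a set $S$ of columns of $Z$, $P_S$ is the projection onto their span and $M_S=I-P_S$.

## 2. Model and Setup

For $i=1,\dots,n$, the outcome and the scalar endogenous variable satisfy
$$y_i=x_i\beta+\varepsilon_i,\qquad x_i=\Pi_i+v_i .$$
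The instrument matrix $Z\in\mathbb R^{n\times d_z}$ is fixed, and its columns $Z_j$ have unit length. The first stage $\Pi\in\mathbb R^n$ is unrestricted, and $d_z$ may exceed $n$. I begin with the standard finite-sample model of the weak-instrument literature.

**Assumption 1 (Gaussian Errors).** The pairs $(\varepsilon_i,v_i)$ are i.i.d. normal with mean zero, standard deviations $\sigma_\varepsilon,\sigma_v>0$ and correlation $\rho\in(-1,1)$. The covariance matrix of $(y_i,x_i)$ is known.

The functions $\sigma^2(b)=\operatorname{Var}(y_i-x_ib)$ and $\rho(b)=\operatorname{Corr}(y_i-x_ib,x_i)$ are then known.

### 2.1. Test Statistic

Given penalties $\hat\lambda_j\ge0$, let $\hat\pi$ minimize
$$\tfrac12\|x-Z\pi\|^2+\sum_j\hat\lambda_j|\pi_j| ,$$
taking the minimizer of least Euclidean norm if there are several. Write $\widehat\Pi=Z\hat\pi$ for the fit and $\hat w=x-\widehat\Pi$ for the residual. Let $\hat S$ be the support of $\hat\pi$ and $\hat s=\operatorname{rank}(Z_{\hat S})$. All minimizers share the same fit, and they are characterized by
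$$|Z_j'\hat w|\le\hat\lambda_j,\qquad \hat\pi_jZ_j'\hat w=\hat\lambda_j|\hat\pi_j|\qquad\text{for all }j. \tag{1}$$

When $\widehat\Pi\ne0$, define
$$\hat u=\frac{\widehat\Pi}{\|\widehat\Pi\|},\qquad R=\frac{\|\widehat\Pi\|}{\sigma_v},\qquad F_L=\frac{R^2}{\hat s},\qquad \hat\beta=\frac{\hat u'y}{\hat u'x}.$$
The t-statistic and the signed Anderson–Rubin statistic for the instrument $\hat u$ are
$$t(b)=\frac{\hat u'(y-xb)}{\sigma(\hat\beta)},\qquad A(b)=\frac{\hat u'(y-xb)}{\sigma(b)} .$$
I write $t$ and $A$ for their values at the true $\beta$. By (1), $\hat u'\hat w\ge0$, so
$$\hat u'x\ge\|\widehat\Pi\|. \tag{2}$$
The post-LASSO statistic used in practice is $F_P=\|P_{\hat S}x\|^2/(\hat s\sigma_v^2)$. By (2), $F_L\le F_P$. Without a penalty the two coincide and $\hat\beta$ is two-stage least squares.

### 2.2. Choice of Penalty

The penalty may depend on $x$ in the following way. Let $\hat e=M_{\hat S}x$ be the post-LASSO residual.

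**Assumption 2 (Tuning).** The penalty $\hat\lambda$ is a measurable function of $x$, and there is a measurable set $\mathcal N\subseteq\{x:\widehat\Pi\neq0\}$ with two properties.

1. If $x\in\mathcal N$, then each point $\hat w+r\hat u$ with $r>0$ lies in $\mathcal N$ and receives the same penalty as $x$.
2. On $\mathcal N$, the penalty is a measurable function of $\hat e$ and the sign vector of $\hat\pi$.

Outside $\mathcal N$, every pretest is deemed to fail and no hypothesis is rejected. The following rules satisfy Assumption 2 with $\mathcal N=\{\widehat\Pi\ne0\}$ up to a null set (see Appendix A).

- (a) Any nonrandom penalty.
- (b) With orthonormal instruments and $1\le k<d_z$, the smallest common penalty that selects $k$ instruments. This is the $(k+1)$th largest value of $|Z_j'x|$.
- (c) With $d_z\ge2$ and no two instruments parallel, the common penalty at which a second instrument is about to enter the LASSO path.

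Rules (b) and (c) fix the number of instruments, as in the application revisited by Navjeevan (2023). For such rules the usual statistic cannot be repaired.

**Proposition 1 (No Cutoff for the Post-LASSO F-Statistic).** *Suppose Assumption 1 holds, the instruments are orthonormal, and rule (b) is used with $k=1$. For every finite $C$,*
$$\sup_\Pi\ \Pr(F_P>C,\ |t|>1.96)\ \ge\ \Pr\Big(\big|\rho\max_{1\le j\le d_z}G_j+\sqrt{1-\rho^2}\,G_0\big|>1.96\Big),$$
*where $G_0,\dots,G_{d_z}$ are independent standard normals.*

The right side tends to one as $d_z\to\infty$ if $\rho\neq0$. For $d_z=48$ it approaches $0.70$ as $|\rho|\to1$.

In this example $F_P$ is the square of the largest first-stage t-statistic in absolute value. By contrast, $F_L$ is the square of the *gap* between the largest and the second largest. Gaps of this kind also appear in Lockhart et al. (2014) and Andrews, Kitagawa and McCloskey (2024).

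## 3. Exact Behavior of the Test Statistic

Let $\mathcal G$ be the $\sigma$-field generated by the event $\{x\in\mathcal N\}$ and, on that event, by the signs of $\hat\pi$, the residual $\hat e$ and the direction $\hat u$. Conditional statements in this section hold almost surely on $\{x\in\mathcal N\}$.

**Theorem 1 (Exact Distribution).** *Suppose Assumptions 1 and 2 hold. Then $\hat s$, $\hat w$ and $\theta=\hat u'(\Pi-\hat w)/\sigma_v$ are $\mathcal G$-measurable. Given $\mathcal G$, the pair $(R,A)$ has density proportional to*
$$r^{\hat s-1}\,\phi_\rho(r-\theta,\,a),\qquad r>0,\ a\in\mathbb R .$$

The design, the penalty and the $n$ unknown first-stage means enter this law only through $\hat s$ and the scalar $\theta$.

### 3.1. Critical Values

Stock and Yogo (2005) define weak instruments either by the size of the t-test or by bias relative to least squares. For $\hat s\ge3$, define the conditional relative bias
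$$\mathrm{RB}=\frac{\mathbb E[\hat\beta-\beta\mid\mathcal G]}{\rho\,\sigma_\varepsilon/\sigma_v},$$
with $\mathrm{RB}=0$ if $\rho=0$. The denominator is the bias of least squares when $\Pi=0$.

**Theorem 2 (Pretests for Weak Instruments).** *Suppose Assumptions 1 and 2 hold. For every $n$, $d_z$, $Z$ and $\Pi$, the following statements hold.*

1. *(Size.)* $\Pr(F_L>15+2.4\hat s,\ |t|>1.96\mid\mathcal G)\le0.10$.
2. *(Bias.) If $\hat s\ge3$, then $\mathrm{RB}\ge0$. On the event $\{\hat s\ge3,\ \mathrm{RB}>0.1\}$, we have $\Pr(F_L>11.7\mid\mathcal G)\le0.05$.*
3. *(Converse.) If $\rho\ne0$, then*
$$\Pr(\rho t>0\mid\mathcal G)\ \ge\ \mathbb E\Big[\Phi\Big(|\rho|\,(1-1/\hat s)^2\sqrt{\hat s/F_L}\Big)\,\Big|\,\mathcal G\Big].$$

Part 1 bounds the joint probability of passing the pretest and rejecting the truth. It also holds unconditionally, and conditionally on the selected model. The Stock–Yogo size test bounds the same probability by 10%: weak instruments pass at most 5% of the time, and otherwise the t-test rejects at most 10% of the time. Table 1 compares the cutoffs. For 10% relative bias, their cutoffs range from 9.08 to 11.52.

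| Number of instruments used | 1 | 2 | 3 | 5 | 10 | 20 | 30 |
|---|---|---|---|---|---|---|---|
| Fixed in advance (Stock–Yogo) | 16.38 | 19.93 | 22.30 | 26.87 | 38.54 | 62.30 | 86.17 |
| Selected from any $d_z$ (Theorem 2) | 17.4 | 19.8 | 22.2 | 27.0 | 39.0 | 63.0 | 87.0 |

*Table 1: F cutoffs for a 10% bound on the size of a nominal 5% t-test.*

Part 3 shows that $F_L$ is not merely a cautious measure of strength. With two or more selected instruments and an endogenous regressor, a small value of $F_L/\hat s$ moves the t-statistic off center in every design, whatever the value of $F_P$.

**Remark 1.** The slope 2.4 is nearly the smallest possible, even without selection. Take no penalty, unit variances, $\hat s=d_z\to\infty$ and $\|P_{\hat S}\Pi\|^2=2.31\,d_z^2$. Then $F_L/\hat s\to_p2.31$ and $\hat\beta\to_p\beta$. Also $A=(\Pi+v)'P_{\hat S}\varepsilon/R$ converges in law to $N(\rho/\sqrt{2.31},1)$. As $|\rho|\to1$, the limiting rejection probability approaches $\bar\Phi(1.302)+\bar\Phi(2.618)>0.1$. Hence no rule $F_L>a+b\hat s$ with $b\le2.3$ has the property in part 1.

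**Remark 2.** Any number of exogenous controls can be included in this section by partialling them out of $Z$. The instrument $\hat u$ is then orthogonal to the controls, so $\hat u'(y-x\beta)=\hat u'\varepsilon$ as before.

### 3.2. Identification-Robust Inference

A failed pretest need not end the analysis, because the same LASSO fit supports robust inference. For a hypothesized value $b$, let $\tau(b)=R-\rho(b)A(b)$ and
$$U(b)=\frac{\int_{-\infty}^{A(b)}\big(\tau(b)+\rho(b)a\big)_+^{\hat s-1}\phi(a)\,da}{\int_{-\infty}^{\infty}\big(\tau(b)+\rho(b)a\big)_+^{\hat s-1}\phi(a)\,da}.$$
For $z>0$, define the critical value function
$$\mathrm{cv}_z(r,s)=z+\frac{s}{r-z}\quad\text{if }r>z,\qquad \mathrm{cv}_z(r,s)=\infty\quad\text{otherwise}.$$

**Theorem 3 (Robust Tests).** *Suppose Assumptions 1 and 2 hold.*

1. *Given $\mathcal G$, $U(\beta)$ is uniform on $(0,1)$. For any $b$, the density of $A(b)$ given $\mathcal G$ and $\tau(b)$ is proportional to the integrand above times $\exp\{a\,\hat u'\Pi(\beta-b)/\sigma(b)\}$.*
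2. *For every $z>0$, $\Pr\big(|A|>\mathrm{cv}_z(R,\hat s)\mid\mathcal G\big)\le2\bar\Phi(z)$.*

By part 1, the set $\{b:\alpha/2\le U(b)\le1-\alpha/2\}$ has conditional coverage exactly $1-\alpha$. Unlike the instrument in the jackknife K-statistic of Navjeevan (2023), $\hat u$ does not change with $b$, so no particular alternative can cancel the first stage.

Part 2 gives a rule that needs no integration. At the 5% level, compare $|A(b)|$ with
$$1.96+\frac{\hat s}{\sqrt{\hat sF_L}-1.96}.$$
This equals 2.48 when $\hat s=3$ and $F_L=20$, and it tends to 1.96 as $F_L/\hat s\to\infty$.

## 4. Heteroskedastic and Non-Gaussian Errors

### 4.1. Heteroskedasticity

Under heteroskedasticity the structural error is no longer aligned with the rays, and Theorem 1 does not apply. Bounds that are free of $d_z$ nevertheless survive.

**Assumption 3 (Bounded Heteroskedasticity).** The pairs $(\varepsilon_i,v_i)$ are independent with mean zero and positive standard deviations $\sigma_{\varepsilon i},\sigma_{vi}$. With $\sigma_v^2=n^{-1}\sum_i\sigma_{vi}^2$, there is a constant $\kappa$ such that
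$$\frac{\max_i\sigma_{\varepsilon i}}{\min_i\sigma_{\varepsilon i}}\cdot\frac{\max_i\sigma_{vi}}{\sigma_v}\le\kappa .$$

The correlation between the two errors may vary freely across observations, and it is never estimated. Set $\sigma_u^2=\sum_iu_i^2\sigma_{\varepsilon i}^2$ and $A=\hat u'\varepsilon/\sigma_{\hat u}$. This agrees with the earlier definition under homoskedasticity.

**Theorem 4 (Heteroskedastic Bounds).** *Suppose Assumption 3 holds, each pair $(\varepsilon_i,v_i)$ is jointly normal, and the penalty is nonrandom.*

1. *For every $z>0$, $\Pr\big(\widehat\Pi\neq0,\ |A|>\mathrm{cv}_z(R/\kappa,\hat s)\big)\le2e^{-z^2/2}$.*
2. *There is a standard normal variable $G$ such that, for every $\ell>0$,*
$$\Pr\Big(\widehat\Pi\ne0,\ |A-G|>(1+|G|)\,\kappa\,(2\hat s+3\ell)/R\Big)\le3e^{-\ell}.$$

In part 1, $z=2.72$ gives a 5% test. Part 2 shows that $F_L/\hat s$ still controls the quality of the normal approximation.

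### 4.2. Limiting Behavior without Normality

A small change in the data can change $\hat s$, which obstructs a Gaussian approximation. I therefore also count the instruments that are about to enter. For a tolerance $\delta_n>0$, let
$$\hat T=\{j:|Z_j'\hat w|\ge\hat\lambda_j-\delta_n\},\qquad\hat k=|\hat T| .$$
For a cap $k_n\geq1$ and a constant $c\ge1$, define the observable event
$$\mathcal D=\big\{\widehat\Pi\ne0,\quad\hat k\le k_n,\quad\lambda_{\min}(Z_{\hat T}'Z_{\hat T})\ge1/c\big\}.$$
Outside $\mathcal D$, the pretest fails and the robust test does not reject.

Variances are now estimated. Let $\hat\sigma_v^2=\|\hat e\|^2/n$, $\hat R=\|\widehat\Pi\|/\hat\sigma_v$ and $\hat F_L=\hat R^2/\hat k$. At the true $\beta$, the heteroskedasticity-robust statistics are
$$\hat A=\frac{\hat u'\varepsilon}{(\sum_i\hat u_i^2\varepsilon_i^2)^{1/2}},\qquad\hat t=\frac{\hat u'\varepsilon}{(\sum_i\hat u_i^2(y_i-x_i\hat\beta)^2)^{1/2}} .$$

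**Assumption 4 (Moments and Growth).** Let $L_n=\log(nd_z)$.

1. $\mathbb E[\varepsilon_i^4+x_i^4]\le c$ and $\sigma_{\varepsilon i}^2,\sigma_{vi}^2\ge1/c$ for all $i$.
2. $|Z_{ij}|\le c/\sqrt n$ for all $i,j$.
3. $\delta_n\to0$ and $k_n^{10}L_n^7/(n\delta_n^6)\to0$.
4. There are nonrandom $\lambda_j\ge0$ with $\max_j|\hat\lambda_j-\lambda_j|=o_p\big(\delta_n/(k_n\sqrt{L_n})\big)$.

Part 2 says that the standardized instruments are bounded. Part 3 lets $d_z$ grow exponentially in a power of $n$. Part 4 allows plug-in penalties such as $\hat\lambda_j=a_n(\sum_iZ_{ij}^2x_i^2)^{1/2}$ with $a_n=O(\sqrt{L_n})$, by inequality (6) in Appendix D. Nothing is assumed about the strength or sparsity of the first stage. The only eigenvalue condition is the one checked in $\mathcal D$.

**Theorem 5 (Feasible Tests).** *Suppose Assumptions 3 and 4 hold along a sequence of models, and fix $z>0$.*

1. *If the covariance matrix of $(\varepsilon_i,v_i)$ is nonsingular and the same for all $i$, then*
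$$\limsup_n\Pr\big(\mathcal D,\ \hat F_L>15+2.4\hat k,\ |\hat t|>1.96\big)\le0.10,$$
$$\limsup_n\Pr\big(\mathcal D,\ |\hat A|>\mathrm{cv}_z(\hat R,\hat k)\big)\le2\bar\Phi(z).$$
2. *In general,*
$$\limsup_n\Pr\big(\mathcal D,\ |\hat A|>\mathrm{cv}_z(\hat R/\kappa,\hat k)\big)\le2e^{-z^2/2}.$$
*Moreover, for each $\epsilon>0$ there is a constant $C_\epsilon$, depending only on $\epsilon$, such that*
$$\limsup_n\Pr\big(\mathcal D,\ \hat F_L>C_\epsilon\kappa^2\hat k,\ |\hat t|>1.96\big)\le0.05+\epsilon .$$

**Remark 3.** The constant $C_\epsilon$ obtained in the proof is too large for practical use. The last display shows only that a cutoff proportional to the number of instruments used remains sufficient. Under heteroskedasticity I suggest the critical value $\mathrm{cv}_{2.72}(\hat R/\kappa,\hat k)$, reported for a range of $\kappa$.

## 5. Conclusion

In the homoskedastic normal IV model with a fixed penalty, selecting instruments by LASSO leaves the familiar pretests almost unchanged. What must change is the statistic: the instrument and the F-statistic should both be computed from the penalized fit. The size rule extends to non-Gaussian errors under the conditions of Theorem 5. Sharp cutoffs under heteroskedasticity, cross-validated penalties and several endogenous variables remain open.

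## Appendix A. Proofs of Proposition 1 and Theorem 1

In Appendices A and B, rescale so that $\sigma_\varepsilon=\sigma_v=1$.

**Verification of the tuning rules.** Rule (a) is immediate.

For rule (b), let $\mathcal N$ be the set where the $k$th and $(k+1)$th largest values of $|Z_j'x|$ differ. There $\hat\lambda=\max_j|Z_j'\hat e|$. Along the ray, the unselected values $|Z_j'x|$ do not move and the selected ones stay above $\hat\lambda$.

For rule (c), suppose $j$ uniquely maximizes $|Z_j'x|$. Put $u=\operatorname{sign}(Z_j'x)Z_j$, $e=M_{\{j\}}x$ and
$$\Lambda=\max_{l\ne j}\ \max_{\pm}\ \frac{\pm Z_l'e}{1\mp Z_l'u}.$$
The inequalities $|Z_l'(e+\lambda u)|\le\lambda$, $l\ne j$, all hold if and only if $\lambda\ge\Lambda$. They are all strict if and only if $\lambda>\Lambda$. Hence $u'x>\Lambda$, $\hat\lambda=\Lambda$ and $\hat w=e+\Lambda u$, and every point $\hat w+ru$ yields the same $(u,e)$.

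Let $\mathcal N$ be the set where the maximizer is unique and $\Lambda>0$. It has probability one. On it, every solution satisfies $\|Z\pi\|=\|\pi\|_1$. Since no two columns are parallel, the solution is unique and has support $\{j\}$. $\square$

**Proof of Proposition 1.** Take $Z_j'\Pi=M$ for all $j$ and let $M\to\infty$. With probability tending to one, the selected index $j^*$ maximizes $G_j=Z_j'v$ and has a positive sign. Then $F_P\to_p\infty$ and $\hat\beta\to_p\beta$, so $t-Z_{j^*}'\varepsilon\to_p0$. Given $v$, the variable $Z_{j^*}'\varepsilon$ is $N(\rho G_{j^*},1-\rho^2)$. $\square$

**Proof of Theorem 1.** Fix a nonzero sign vector $\varsigma$ with support $S$. Let $V$ be the span of $Z_S$ and $s=\dim V$. Let $\mathcal N_\varsigma$ be the part of $\mathcal N$ where $\hat\pi$ has signs $\varsigma$. By Assumption 2, on this set $\hat\lambda=\Lambda(M_Sx)$ for a measurable function $\Lambda$. Using the Moore–Penrose inverse, define for $e\in V^\perp$
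$$p(e)=(Z_S')^+\big(\varsigma_j\Lambda_j(e)\big)_{j\in S}\in V .$$
On $\mathcal N_\varsigma$ we have $M_S\hat w=\hat e$, and (1) gives $P_S\hat w=p(\hat e)$. Thus $\hat w=\hat e+p(\hat e)$, which proves the measurability claims.

Consider the map
$$(e,u,r)\mapsto e+p(e)+ru,$$
where $e\in V^\perp$, $u$ is a unit vector in $V$, and $r>0$. It is injective and its range has full measure. By Fubini's theorem, translation invariance in $V$ and polar coordinates, it carries $de\,du\,r^{s-1}dr$ to Lebesgue measure. (When $s=1$, $du$ is counting measure. When $s=n$, $de$ is a unit mass.) A point of $\mathcal N_\varsigma$ has coordinates $(\hat e,\hat u,R)$.

Take $x\in\mathcal N_\varsigma$ and $r>0$. The point $\hat w+r\hat u$ lies in $\mathcal N$ and receives the same penalty. By (1), its solutions are exactly those at $x$ multiplied by $r/R$. The least-norm solution therefore keeps the signs $\varsigma$. So membership of $\mathcal N_\varsigma$ restricts $(e,u)$ and leaves $r$ free.

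With $w=e+p(e)$ and $\theta=u'(\Pi-w)$,
$$\|w+ru-\Pi\|^2=(r-\theta)^2+\|w-\Pi\|^2-\theta^2 .$$
The density of $R$ given $\mathcal G$ is thus proportional to $r^{s-1}\phi(r-\theta)$ on $(0,\infty)$.

Finally, $\hat u'v=R-\theta$. Given $x$, the variable $A=\hat u'\varepsilon$ is therefore $N(\rho(R-\theta),1-\rho^2)$. Multiplying the two densities gives the result. $\square$

## Appendix B. Proofs of Theorems 2 and 3

### B.1. A Family of Tilted Normal Laws

For an integer $s\ge1$ and $\vartheta\in\mathbb R$, let $\mathcal L(s,\vartheta)$ be the law with density $f(a)\propto(\vartheta+a)_+^{s-1}\phi(a)$. Let $X$ have this law, with median $m$ and mean $\mu_s$, and put $Y=\vartheta+X$. Write $\mathbb E_s$ for expectation under $\mathcal L(s,\vartheta)$.

**Lemma B.1.**

1. *$X=Q(G)$, where $G$ is standard normal, $Q$ is increasing and 1-Lipschitz, and $Q(g)\ge g$. In particular $m=Q(0)\ge0$ and $\operatorname{Var}X\le1$. For $y\ge0$, both $\Pr(X>m+y)$ and $\Pr(X<m-y)$ are at most $\bar\Phi(y)$.*
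2. *$X$ is stochastically decreasing in $\vartheta$, and $Y$ is stochastically increasing in $\vartheta$.*
3. *$\mathbb E_s[XY]=s$ and $m\le\mu_s$. Moreover, $s-1\le m(\vartheta+m)\le\mu_s(\vartheta+\mu_s)\le s$.*
4. *For $s\ge2$,*
$$\mu_s=(s-1)\,\mathbb E_s[1/Y]=\frac{s-1}{\vartheta+\mu_{s-1}},\qquad0\le\mu_s-\mu_{s-1}\le\frac1{\vartheta+\mu_{s-1}} .$$
*If also $\vartheta>0$, then $m\le(s-1)/\vartheta$ and $m(\vartheta+m)\le(s-1)(1+\vartheta^{-2})$.*

*Proof.* (1) Let $Q$ be the increasing map that carries $N(0,1)$ to $\mathcal L(s,\vartheta)$. Since $f/\phi$ is nondecreasing, $Q(g)\ge g$. The contraction theorem of Caffarelli (2000) states that this map is 1-Lipschitz whenever $f/\phi$ is log-concave, as it is here. The other claims follow directly.

(2) For $\vartheta<\vartheta'$, the ratio $\{(\vartheta+a)_+/(\vartheta'+a)\}^{s-1}$ is nondecreasing in $a$. The density of $Y$ is proportional to $y^{s-1}e^{-y^2/2}e^{\vartheta y}$. Both families thus have monotone likelihood ratios in the stated directions.

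(3) Integration by parts gives $\mathbb E_s[XY]=s$, so $\mu_s(\vartheta+\mu_s)=s-\operatorname{Var}X\le s$.

For the median I use the single-crossing argument of Groeneveld and Meeden (1977). On $[0,\vartheta+m)$, the function
$$h(y)=\log\frac{f(m+y)}{f(m-y)}=(s-1)\log\frac{\vartheta+m+y}{\vartheta+m-y}-2my$$
is convex with $h(0)=0$. So $d(y)=f(m+y)-f(m-y)$ is nonpositive up to some $y_0$ and nonnegative afterwards. It is positive beyond $\vartheta+m$ and integrates to zero over $(0,\infty)$.

Hence $d$ is negative somewhere. This forces $h'(0)<0$, that is, $s-1<m(\vartheta+m)$. Also
$$\mu_s-m=\int_0^\infty(y-y_0)\,d(y)\,dy\ge0 .$$
The middle inequality follows because $0\le m\le\mu_s$ and $\vartheta+m>0$.

(4) Put $I_k=\int(\vartheta+a)_+^k\phi(a)\,da$. Integration by parts gives $\mu_s=(s-1)I_{s-2}/I_{s-1}$. Also $I_{s-2}/I_{s-1}=\mathbb E_s[1/Y]=1/\mathbb E_{s-1}Y$. Next,
$$\mathbb E_sY=\frac{\mathbb E_{s-1}Y^2}{\mathbb E_{s-1}Y}=\mathbb E_{s-1}Y+\frac{\operatorname{Var}_{s-1}Y}{\mathbb E_{s-1}Y},$$
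which gives the bounds on $\mu_s-\mu_{s-1}$. The last claims follow from part 3, from $\mathbb E_{s-1}Y\ge\vartheta$, and from $\mu_s(\vartheta+\mu_s)=(s-1)\mathbb E_sY/\mathbb E_{s-1}Y$. $\square$

Changing the sign of $\varepsilon$ if necessary, assume $\rho\ge0$. Condition on $\mathcal G$ and write $s=\hat s$. Theorem 1 gives $R-\theta\sim\mathcal L(s,\theta)$.

The density $\phi_\rho(r-\theta,a)$ equals $\phi(a)$ times a function of $r-\rho a$. So if $\rho>0$ and we also condition on $\tau=R-\rho A$, then
$$A\sim\mathcal L(s,\vartheta)\quad\text{with }\vartheta=\tau/\rho,\qquad Y=\vartheta+A=R/\rho\ge R. \tag{3}$$
If $\rho=0$, then $A$ is standard normal.

### B.2. The Size Bound

In this subsection, $z=1.96$ and $r=r_s=(2.4s^2+15s)^{1/2}$. The pretest passes exactly when $R>r$. Define
$$J=|A|/z+(\rho A)_+/R .$$

**Lemma B.2.** *For $0\le\eta<1$, $\Pr(R>r-\eta,\ J>1-\eta\mid\mathcal G)\le0.10+5\eta$.*

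*Proof.* If $\rho=0$, the probability is at most $2\bar\Phi(z-z\eta)\le0.05+2\eta$. So let $\rho>0$ and use (3), under which $J=|A|/z+A_+/Y$. I first show that the event $\mathcal E=\{Y>r,\ J>1\}$ has probability at most $0.10$ for every $\vartheta$.

*Case 1: $\vartheta\le r+z$.* Here $A<-z$ would force $Y<r$. So on $\mathcal E$ we have $A>0$ and $A/z+A/r>1$. That is, $A>a$, where $a=zr/(z+r)$.

Put $\bar\vartheta=r-a=r^2/(r+z)$. Apply Lemma B.1(2) to $\{A>a\}$ if $\vartheta\ge\bar\vartheta$, and to $\{Y>r\}$ otherwise. In both cases, $\Pr(\mathcal E)$ is at most the probability that $X>a$ under $\mathcal L(s,\bar\vartheta)$.

Let $\bar m$ be the median of that law and let $q=1.2816$, so that $\bar\Phi(q)<0.10$. By Lemma B.1(1), it suffices to show that $\bar m\le a-q$.

For $s=1$, we have $a>1.33$, $\bar\vartheta>2.83$ and $\bar m\le\mu_1=\phi(\bar\vartheta)/\Phi(\bar\vartheta)<0.01$, as required.

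For $s\ge2$, note that $a>q$ and $\bar\vartheta+(a-q)=r-q$. By Lemma B.1(4), it suffices that
$$(a-q)(r-q)\ge(s-1)(1+\bar\vartheta^{-2}). \tag{4}$$
The left side equals
$$(z-q)(r-q)-z^2+\frac{z^2(z+q)}{r+z}\ \ge\ 0.6784\,r-4.712+\frac{12.45}{r+1.96}.$$
For $s\le4$, direct evaluation gives the following values.

| $s$ | $r$ | Left side of (4) is at least | Right side of (4) is at most |
|---|---|---|---|
| 2 | 6.2929 | 1.065 | 1.044 |
| 3 | 8.1609 | 2.054 | 2.047 |
| 4 | 9.9197 | 3.065 | 3.044 |

For $s\ge5$ we have $r>11.6$, so $12.45/(r+1.96)\ge10.65/r$. Also
$$s=(r^2/2.4+3.125^2)^{1/2}-3.125\le0.6455\,r+7.565/r-3.125 .$$
The left side of (4) therefore exceeds $s-1$ by at least $0.0329\,r+3.085/r-0.587$, which is at least $0.06$ for $r\ge11.6$. On the other hand,
$$\frac{s-1}{\bar\vartheta^2}\le\frac{(1+1.96/11.6)^2}{15+2.4s}<0.051 .$$
This proves (4).

*Case 2: $\vartheta>r+z$.* On $\mathcal E$, either $A<-z$, or $A>0$ and $A/z+A/\vartheta>1$. The latter implies $A>z-\omega$, where $\omega=z^2/(r+2z)$. I claim that
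$$m+1.25\,\omega\le0.65. \tag{5}$$
We have $m<0.01$ if $s=1$, and $m\le(s-1)/(r+z)$ if $s\ge2$. For $s=1,2,3,4$, the left side of (5) is then at most $0.604$, $0.592$, $0.596$ and $0.600$. For $s\ge5$ it is at most $(s+3.802)/(r+1.96)$. This is at most $0.65$ because
$$(s+2.528)^2\le1.014s^2+6.3375s=(0.65\,r)^2 .$$

By Lemma B.1(1),
$$\Pr(\mathcal E)\le\bar\Phi(z-\omega-m)+\bar\Phi(z+m).$$
This bound is convex in $(m,\omega)$ on the triangle defined by (5) and $m,\omega\ge0$, since both arguments are positive there. Its values at the vertices are
$$2\bar\Phi(1.96)<0.05,\qquad\bar\Phi(1.31)+\bar\Phi(2.61)<0.0997,\qquad\bar\Phi(1.44)+\bar\Phi(1.96)<0.09994 .$$
So $\Pr(\mathcal E)\le0.10$ in this case too.

*The perturbation.* Let $f_Y$ be the density of $Y$. Since $r>4$, on $[r-2,\infty)$ we have $-(\log f_Y)''\le1+4(s-1)/r^2\le2$. Hence for $y\ge r-1$,
$$1\ge\int_0^1\{f_Y(y+h)+f_Y(y-h)\}\,dh\ge2f_Y(y)\int_0^1e^{-h^2}dh\ge f_Y(y).$$

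The event in the lemma is contained in the union of $\mathcal E$, $\{r-\eta<Y\le r\}$ and $\{Y>r,\ 1-\eta<J\le1\}$. The last event requires $|A|\le z$, and hence $\vartheta>0$. Then $J$ increases in $|A|$ at rate at least $1/z$ on each side of zero. The last two events thus confine $Y$ to a subset of $[r-1,\infty)$ of length at most $(1+2z)\eta\le5\eta$. $\square$

### B.3. Proof of Theorem 2

*Part 1.* We have $\hat\beta-\beta=A/\hat u'x$ and
$$\sigma^2(\hat\beta)=1-2\rho(\hat\beta-\beta)+(\hat\beta-\beta)^2\ge\{1-\rho(\hat\beta-\beta)\}^2 .$$
By (2), $\sigma(\hat\beta)\ge1-(\rho A)_+/R$. So $|t|>1.96$ implies $J>1$. Apply Lemma B.2 with $\eta=0$.

*Part 2.* Let $s\ge3$ and $\rho>0$, and apply Lemma B.1 with $\vartheta=\theta$ and $Y=R$. With $d=\hat u'\hat w\ge0$,
$$\mathrm{RB}=\mathbb E_s\Big[\frac{R-\theta}{R+d}\Big].$$
Integrate by parts and write $\chi=R/(R+d)\in(0,1]$ to get
$$\mathrm{RB}=\mathbb E_s\Big[\frac{(s-1)\chi-\chi^2}{R^2}\Big].$$
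The numerator lies in $[0,s-2]$. Hence
$$0\le\mathrm{RB}\le(s-2)\,\mathbb E_s[R^{-2}]=\frac{s-2}{\mathbb E_{s-2}[Y^2]} .$$

By Lemma B.1(3), $\mathbb E_kY^2=\theta(\theta+\mu_k)+k$. By Lemma B.1(4), for either sign of $\theta$,
$$\mathbb E_sY^2-\mathbb E_{s-2}Y^2=2+\theta(\mu_s-\mu_{s-2})\le4 .$$
So $\mathrm{RB}>0.1$ implies $\mathbb E_sR^2<10s-16$. The median of $R$ is at most its mean, and thus at most $y=(10s-16)^{1/2}$. By Lemma B.1(1), $\Pr(R>y+1.645\mid\mathcal G)\le0.05$. By the Cauchy–Schwarz inequality,
$$(y+1.645)^2\le(y^2+16)(1+1.645^2/16)<11.7\,s .$$

*Part 3.* Use (3). By Lemma B.1(1), $\Pr(A>0\mid\mathcal G,\tau)\ge\Phi(m)\ge1/2$, which settles $s=1$. For $s\ge2$, parts 3 and 4 of the lemma give
$$m\ge\frac{s-1}{\vartheta+\mu_s}\ge\frac{s-1}{s}\,\mu_s=\rho\,(1-1/s)^2\,\mathbb E[s/R\mid\mathcal G,\tau].$$
Now $s/R=(s/F_L)^{1/2}$, and $t$ has the sign of $A$. Apply Jensen's inequality to $\Phi$, which is concave on $[0,\infty)$, and average over $\tau$. $\square$

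### B.4. Proof of Theorem 3

*Part 1.* Write $A(b)=\Delta+A_0$, where $\Delta=\hat u'\Pi(\beta-b)/\sigma(b)$ is $\mathcal G$-measurable. Apply Theorem 1 with $\varepsilon+v(\beta-b)$ in place of $\varepsilon$. The pair $(R,A_0)$ then has density proportional to $r^{s-1}\phi_{\rho(b)}(r-\theta,a)$.

Given also $\tau(b)$, the density of $A(b)$ is therefore proportional to $(\tau(b)+\rho(b)a)_+^{s-1}\phi(a-\Delta)$. At $b=\beta$ we have $\Delta=0$, and $U(\beta)$ is the probability integral transform.

*Part 2.* The case $\rho=0$ is immediate. Otherwise use (3) and write $A=Q(G)$. Suppose that $|G|\le z$ and $R>z$. Then $-z\le A\le m+z$, so $\vartheta+m\ge Y-z\ge R-z$. By Lemma B.1(3), $m\le s/(R-z)$. Hence $|A|\le\mathrm{cv}_z(R,s)$ whenever $|G|\le z$. $\square$

## Appendix C. Proof of Theorem 4

The proof uses a finite-dimensional Gaussian change of variables in the spirit of Ramer (1974). Bellec and Zhang (2021) derive related second-moment identities for the LASSO.

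**Lemma C.1.** *Let $g$ be a standard normal vector and $\mathcal O$ an open set. Suppose $\|h(g_1)-h(g_2)\|<\|g_1-g_2\|$ for distinct $g_1,g_2\in\mathcal O$. Suppose also that the Jacobian of $h$ has rank at most $s(g)$ and operator norm at most $\nu(g)<1$ almost everywhere on $\mathcal O$. Then*
$$\mathbb E\big[(1-\nu)^{s}\exp(h'g-\|h\|^2/2)\,\mathbf 1\{g\in\mathcal O\}\big]\le1 .$$

*Proof.* The map $g\mapsto g-h(g)$ is Lipschitz and injective on $\mathcal O$. By the area formula, the Gaussian measure of its image equals
$$\mathbb E\big[|\det(I-Dh)|\exp(h'g-\|h\|^2/2)\,\mathbf 1\{g\in\mathcal O\}\big].$$
This measure is at most one. The matrix $Dh$ has at most $s$ nonzero eigenvalues, each of modulus at most $\nu$. So $|\det(I-Dh)|\ge(1-\nu)^s$. $\square$

Rescale so that $\max_i\sigma_{\varepsilon i}=\max_i\sigma_{vi}=1$. Write $\varepsilon=K_\varepsilon g$ and $v=K_vg$, where $g\sim N(0,I_{2n})$ and both matrices have operator norm one.

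By (1), the fits and residuals at two points satisfy $(\widehat\Pi_1-\widehat\Pi_2)'(\hat w_1-\hat w_2)\ge0$. Equivalently,
$$\|\widehat\Pi_1-\widehat\Pi_2\|^2\le(\widehat\Pi_1-\widehat\Pi_2)'(x_1-x_2),$$
so the fit is 1-Lipschitz in $x$. On each set where the signs of $\hat\pi$ are constant, the fit equals $P_{\hat S}x$ minus a constant. Its Jacobian is thus $P_{\hat S}$ almost everywhere.

Put $H=K_\varepsilon'\widehat\Pi$. Then $A=H'g/\|H\|$, and $\|H\|\ge R/\kappa$ by Assumption 3.

*Part 1.* Let $\mathcal O=\{\|H\|>z\}$ and $h=\pm zH/\|H\|$. The map $H$ is 1-Lipschitz in $g$, and
$$\Big\|\frac{H_1}{\|H_1\|}-\frac{H_2}{\|H_2\|}\Big\|\le\frac{\|H_1-H_2\|}{\min(\|H_1\|,\|H_2\|)} .$$
So Lemma C.1 applies with $s=\hat s$ and $\nu=z/\|H\|$. Since $\log(1-\nu)\ge-\nu/(1-\nu)$,
$$\mathbb E\Big[\exp\Big(\pm zA-\frac{z^2}2-\frac{z\hat s}{\|H\|-z}\Big)\mathbf 1\{g\in\mathcal O\}\Big]\le1 .$$
If $\pm A>\mathrm{cv}_z(R/\kappa,\hat s)$, then $g\in\mathcal O$ and the integrand exceeds $e^{z^2/2}$. Apply Markov's inequality for each sign.

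*Part 2.* Let $\Pi^\circ$ be the fit at $x=\Pi$ and let $\Delta=\widehat\Pi-\Pi^\circ$. By the inequality above, $\|\Delta\|^2\le\Delta'v$.

Apply Lemma C.1 with $\nu=1/2$ to $h=\pm\frac38K_\varepsilon'\Delta+\frac18K_v'\Delta$ and to $h=\frac12K_v'\Delta$. In each case $\|h\|^2/2\le\Delta'v/8$. This gives
$$\mathbb E\big[2^{-\hat s}e^{3\Xi/8}\big]\le1\qquad\text{for each }\Xi\in\{\Delta'\varepsilon,\,-\Delta'\varepsilon,\,\|\Delta\|^2\}.$$
With probability at least $1-3e^{-\ell}$, all three quantities are therefore at most $q=2\hat s+3\ell$.

Define a standard normal $G$ by $\Pi^{\circ\prime}\varepsilon=G\|K_\varepsilon'\Pi^\circ\|$, choosing it arbitrarily if $\Pi^\circ=0$. Then
$$\|H\|\,|A-G|\le|\Delta'\varepsilon|+|G|\,\|\Delta\|\le q+|G|\sqrt q .$$
If $\widehat\Pi\ne0$, then $q\ge1$, and the result follows. $\square$

## Appendix D. Proof of Theorem 5

Drop the subscript $n$ from $k_n$, $\delta_n$ and $L_n$. Put $\gamma=\delta/(k\sqrt L)$ and $W=(Z'\varepsilon,Z'v)\in\mathbb R^{2d_z}$. Constants $C$ do not depend on $n$. A tilde denotes the Gaussian analog of a quantity. The analog uses independent normal pairs with the same means and covariances, and the nonrandom penalty $\lambda$.

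I use one maximal inequality throughout. Let $\xi_i$ be independent with mean zero and uniformly bounded variances, and let $|a_{il}|\le\bar a$ be nonrandom. Symmetrization and Hoeffding's inequality give
$$\mathbb E\max_{l\le N}\Big|\sum_ia_{il}\xi_i\Big|\le C\bar a\sqrt{n\log(2N)} . \tag{6}$$
In particular, $\|W\|_\infty=O_p(\sqrt L)$.

### D.1. Gaussian Approximation

**Lemma D.1 (Unions of Rectangles).** *Let $\mathcal H_1,\dots,\mathcal H_N$ be closed hyperrectangles in $\mathbb R^{2d_z}$. Let $\mathcal H_m^\gamma$ be obtained from $\mathcal H_m$ by moving each finite endpoint outward by $\gamma$. Then*
$$\Pr\Big(W\in\bigcup_m\mathcal H_m\Big)\le\Pr\Big(\tilde W\in\bigcup_m\mathcal H_m^\gamma\Big)+\frac{C\log^2(4Nd_z)}{\gamma^3\sqrt n}.$$

*Proof.* I smooth a minimum of maxima, as in Peccati and Turchi (2023). Write $\mathcal H_m=\{\max_l\psi_{ml}\le0\}$ using at most $4d_z$ functions $\psi_{ml}$, each a signed coordinate plus a constant. With $D=\min_m\max_l\psi_{ml}$, the two unions are $\{D\le0\}$ and $\{D\le\gamma\}$.

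Let $F_b(y)=b^{-1}\log\sum_le^{by_l}$ with $b=4\log(4Nd_z)/\gamma$. Replace the maximum in $D$ by $F_b$ and the minimum by $-F_b(-\,\cdot)$. The resulting function $D_b$ satisfies $|D_b-D|\le\gamma/4$.

The absolute partial derivatives of $F_b$ of orders one, two and three sum to at most $1$, $2b$ and $6b^2$ (Chernozhukov, Chetverikov and Kato, 2013, Lemma A.2). By the chain rule, the $j$th derivative of $D_b$ in a direction $h$ is at most $Cb^{j-1}\|h\|_\infty^j$ in absolute value, for $j\le3$.

Take a smooth $\varphi:\mathbb R\to[0,1]$ equal to one on $(-\infty,1/4]$ and zero on $[3/4,\infty)$. Then $\varphi(D_b/\gamma)$ lies between the indicators of the two unions. Its third directional derivative is at most $C\gamma^{-3}\log^2(4Nd_z)\|h\|_\infty^3$ in absolute value.

Now replace the $n$ independent summands of $W$ by their Gaussian analogs one at a time. The Taylor terms of orders one and two cancel in expectation. By Assumption 4, each summand and its analog satisfy $\mathbb E\|\cdot\|_\infty^3\le Cn^{-3/2}$. Summing the remainders gives the bound. $\square$

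**Lemma D.2 (Transfer).** *Fix $r_0>0$. There is a sequence $\eta_n\to0$ with the following property. Let $\mathcal B_1\supseteq\mathcal B_2\supseteq\cdots$ be Borel subsets of $[r_0,\infty)\times\mathbb R$, possibly depending on $n$, and let $\mathcal B_j^{\eta}$ be their closed $\eta$-neighborhoods in the sup norm. Then*
$$\Pr\big(\mathcal D,\ (R,A)\in\mathcal B_{\hat k}\big)\le\Pr\big(\tilde\Pi\ne0,\ (\tilde R,\tilde A)\in\mathcal B_{\tilde s}^{\eta_n}\big)+o(1).$$

*Proof.* *Step 1: stability.* Let $|T|\le k$ and $\lambda_{\min}(Z_T'Z_T)\ge1/c$. Consider two LASSO problems restricted to $T$, with data $x_1,x_2$ and penalties $l_1,l_2$. Put
$$\zeta=\|Z_T'(x_1-x_2)\|_\infty+\|l_1-l_2\|_\infty .$$
Subtracting their optimality conditions gives
$$\|Z_T(\pi_1-\pi_2)\|^2\le\zeta\|\pi_1-\pi_2\|_1\le\zeta\sqrt{ck}\,\|Z_T(\pi_1-\pi_2)\| .$$
So the two fits differ by at most $\zeta\sqrt{ck}$.

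*Step 2: a finite cover.* Let $B=\sqrt{L/\delta}$. With probability tending to one, $\|W\|_\infty\le B$ and $\|\hat\lambda-\lambda\|_\infty\le\gamma$. Call a value of $(\varepsilon,v,\hat\lambda)$ *bad* if it satisfies these two bounds, the event $\mathcal D$, and $(R,A)\in\mathcal B_{\hat k}$.

For each $T$ with $|T|\le k$, cover $[-B,B]^{2|T|}$ by a grid of closed cubes of side $\gamma$. A bad value has *type* $(T,\mathcal C)$ if $\hat T=T$ and $(Z_T'\varepsilon,Z_T'v)$ lies in the cube $\mathcal C$. Eventually $B/\gamma\le n$, so the number of types $N$ satisfies $\log N\le CkL$.

For each type that occurs, fix one bad value of that type. Mark its quantities with a star, and write $\Pi^*$ for its fit. Let $\mathcal H$ be the hyperrectangle of values of $W$ defined by
$$(Z_T'\varepsilon,Z_T'v)\in\mathcal C,\qquad|Z_j'(\Pi-\Pi^*)+Z_j'v|\le\lambda_j-\delta/2\quad(j\notin T).$$

The solution at any bad value of this type is supported in $T$. By Step 1, its fit is within $3\gamma\sqrt{ck}=o(\delta)$ of $\Pi^*$. For $j\notin T$ it satisfies $|Z_j'\hat w|\le\lambda_j+\gamma-\delta$. So for large $n$, every bad value of this type has $W\in\mathcal H$.

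*Step 3: the Gaussian side.* Suppose $\tilde W\in\mathcal H^\gamma$. By Step 1, the Gaussian LASSO restricted to $T$ has a fit $\tilde\Pi$ within $3\gamma\sqrt{ck}$ of $\Pi^*$. For $j\notin T$ and large $n$,
$$|Z_j'(\tilde x-\tilde\Pi)|\le\lambda_j-\delta/2+\gamma+3\gamma\sqrt{ck}<\lambda_j .$$
By (1), $\tilde\Pi$ is also the unrestricted fit, and every solution is supported in $T$. Hence $\tilde s\le|T|$.

Since $R^*\ge r_0$, we have $\tilde\Pi\ne0$ and
$$|\tilde R-R^*|+\|\tilde u-u^*\|+|\sigma_{\tilde u}-\sigma_{u^*}|\le C\gamma\sqrt k .$$
Also $\|P_T(\tilde\varepsilon-\varepsilon^*)\|\le2\gamma\sqrt{ck}$ and $\|P_T\varepsilon^*\|\le B\sqrt{ck}$. Both directions lie in the span of $Z_T$, so
$$|\tilde A-A^*|\le C\gamma kB=C\sqrt\delta .$$
With $\eta_n=C\sqrt\delta$, it follows that $(\tilde R,\tilde A)\in\mathcal B_{|T|}^{\eta_n}\subseteq\mathcal B_{\tilde s}^{\eta_n}$.

*Step 4.* Apply Lemma D.1 to these rectangles. The error is at most
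$$\frac{C(kL)^2}{\gamma^3\sqrt n}=\frac{Ck^5L^{7/2}}{\delta^3\sqrt n},$$
which tends to zero by Assumption 4. $\square$

### D.2. Controlling Estimation Error

Normalize $\sigma_v=1$ and work on $\mathcal D$. There $\hat u=Z_{\hat T}b$ with $\|b\|_1^2\le ck$. Apply (6) with weights $Z_{ij}Z_{il}$ to obtain
$$\sum_i\hat u_i^2\varepsilon_i^2=\sigma_{\hat u}^2+O_p\big(k\sqrt{L/n}\big),\qquad\sum_i\hat u_i^2\varepsilon_ix_i=\rho_{\hat u}\sigma_{\hat u}+O_p\big(k\sqrt{L/n}\big).$$
Here $\rho_u=\sum_iu_i^2\operatorname{Cov}(\varepsilon_i,v_i)/\sigma_u$. We have $|\rho_u|\le\kappa$ for unit vectors $u$, and $\rho_u=\rho$ under homoskedasticity.

Next,
$$\|\hat e\|\ge\frac{v'\hat e}{\|v\|}\ge\|v\|+\frac{v'\Pi-\|P_{\hat T}v\|\,\|x\|}{\|v\|}=\sqrt n-O_p(\sqrt{kL}).$$
By Assumption 4, there is thus a nonrandom sequence $\zeta_n$ with $k\zeta_n\to0$ such that, outside an event of vanishing probability,
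$$R\ge(1-\zeta_n)\hat R,\qquad|A|\ge(1-\zeta_n)|\hat A| . \tag{7}$$

For the t-statistic, the Cauchy–Schwarz inequality gives
$$\Big(\sum_i\hat u_i^2(y_i-x_i\hat\beta)^2\Big)^{1/2}\ge\frac{\sum_i\hat u_i^2\varepsilon_i^2-(\hat\beta-\beta)\sum_i\hat u_i^2\varepsilon_ix_i}{(\sum_i\hat u_i^2\varepsilon_i^2)^{1/2}} .$$
Now $\hat\beta-\beta=\sigma_{\hat u}A/\hat u'x$ and $\hat u'x\ge R$. So if $R\ge1$ and $|\hat t|>1.96$, then
$$\frac{|A|}{1.96}+\frac{(\rho_{\hat u}A)_+}{R}>1-o_p(1)(1+|A|).$$
The left side is at least one when $|A|\ge1.96$. In all cases, therefore,
$$\frac{|A|}{1.96}+\frac{(\rho_{\hat u}A)_+}{R}>1-o_p(1). \tag{8}$$

### D.3. Completing the Proof

*The homoskedastic pretest.* Fix a small $\epsilon'>0$. View $J$ as a function of $(r,a)$ and let
$$\mathcal B_j=\{(r,a):r>r_j-\epsilon',\ J>1-\epsilon'\}.$$
Since $r_j\le5j$, (7) and (8) show that the event in the theorem implies $(R,A)\in\mathcal B_{\hat k}$, up to vanishing probability.

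The function $\min(J,1)$ is Lipschitz on $\{r\ge1\}$, uniformly in $\rho$. So $\mathcal B_j^{\eta_n}$ is eventually contained in the same set with $2\epsilon'$ in place of $\epsilon'$. Lemmas D.2 and B.2 bound the limit superior by $0.10+10\epsilon'$. Let $\epsilon'\to0$.

*The critical values.* Take $\kappa=1$ in the homoskedastic case, and fix $\epsilon'\in(0,z/2)$. Suppose $|\hat A|>\mathrm{cv}_z(\hat R/\kappa,\hat k)$, and put $\chi=\hat R/\kappa-z+\epsilon'/2$, so that $\chi>\epsilon'/2$. By (7), for large $n$,
$$R/\kappa-z+\epsilon'\ge(1-\zeta_n)\chi,\qquad|A|\ge(1-\zeta_n)(z+\hat k/\chi).$$
Because $\zeta_n\hat k/\chi\le2k\zeta_n/\epsilon'\to0$, this gives $|A|>\mathrm{cv}_{z-\epsilon'}(R/\kappa,\hat k)$.

Let $\mathcal B_j=\{(r,a):|a|>\mathrm{cv}_{z-\epsilon'}(r/\kappa,j)\}$. This is the set where $r/\kappa-z+\epsilon'$ and $|a|-z+\epsilon'$ are positive with product above $j$. So $\mathcal B_j^{\eta_n}$ is eventually contained in the same set with $2\epsilon'$ in place of $\epsilon'$. Apply Lemma D.2, then Theorem 3(2) or Theorem 4(1), and let $\epsilon'\to0$.

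*The heteroskedastic pretest.* Let $M\ge3$ and $z=1.96$. Suppose $\hat F_L>M^2\kappa^2\hat k$ and $|\hat t|>z$. By (7) and (8),
$$R>\kappa M\hat k/2,\qquad|A|>\frac{z-o_p(1)}{1+2z/M}.$$
By Lemma D.2, the probability of this event and $\mathcal D$ is at most
$$\Pr\Big(\tilde\Pi\ne0,\ \tilde R>\kappa M\tilde s/3,\ |\tilde A|>\frac z{1+3z/M}\Big)+o(1).$$
Apply Theorem 4(2) with $\ell=\log M$, and put $e_M=3(2+3\log M)/M$. The last probability is at most
$$\Pr\Big(|G|+(1+|G|)\,e_M>\frac z{1+3z/M}\Big)+\frac3M .$$
This bound depends only on $M$ and tends to $2\bar\Phi(1.96)<0.05$ as $M\to\infty$. Take $C_\epsilon=M^2$ with $M$ large enough. $\square$
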